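# Sampling and Interaction Costs Multiply: The Adaptive Complexity of Mean-Field Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field Langevin dynamics (MFLD) samples from the minimizer of an entropy-regularized convex functional. Okamoto, Zhou and Suzuki parallelized it in $\tilde O((L_1+L_2)/\alpha)$ rounds, where $L_1$ is the interaction strength, $L_2$ is the spatial smoothness, and $\alpha$ is the uniform log-Sobolev constant. We determine how many rounds the problem itself requires. In high dimension, whenever $L_1/L_2\le L_2/\alpha$, the answer is

$$\tilde\Theta\Big(\frac{L_2}{\alpha}\sqrt{1+\frac{L_1}{L_2}}\Big).$$

The lower bound covers all randomized finite-particle algorithms, even with $\exp(\sqrt d)$ particles per round. Thus interaction multiplies the cost of sampling, and a mean-field problem can need polynomially more rounds than any of its proximal Gibbs distributions. The matching algorithm uses polynomially many particles and needs no additional propagation-of-chaos assumption.

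## 1 Introduction

Training a wide two-layer network by noisy gradient descent leads to the minimization of $\mathcal L(\mu)=F(\mu)+\mathrm{Ent}(\mu)$ over probability measures, with $F$ convex. The standard method is MFLD,

$$\mathrm dX_t=-\nabla V_{\mu_t}(X_t)\,\mathrm dt+\sqrt2\,\mathrm dB_t,\qquad \mu_t=\mathrm{Law}(X_t),\qquad V_\mu=\frac{\delta F(\mu)}{\delta\mu}.$$

It converges linearly if every distribution proportional to $e^{-V_\mu}$ satisfies a log-Sobolev inequality (LSI) with a common constant $\alpha$ [NWS22, Chi22].

Suppose the drift is $L_1$-Lipschitz in $\mu$ and $L_2$-Lipschitz in $x$, and put $\kappa_i=L_i/\alpha$. The parallel Picard method of [OZS26] runs in $\tilde O(\kappa_1+\kappa_2)$ rounds. Its dependence on dimension and accuracy is logarithmic, so the condition numbers are the remaining obstacle. For neural networks at temperature $\lambda$, the available bounds on them are exponential in $1/\lambda$.

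The two numbers reflect different tasks. Sampling from one frozen potential $V_\mu$ takes $\tilde O(\kappa_2)$ rounds [ACV24, ZS25]. Finding the right potential is a convex problem, for which acceleration suggests $\sqrt{\kappa_1}$ updates. One might hope to overlap the two tasks and finish in $\tilde O(\kappa_2+\sqrt{\kappa_1})$ rounds. We therefore ask:

*How many rounds does mean-field optimization require, and can sampling and interaction be handled concurrently?*

### 1.1 Our Contributions

Write $\kappa=\kappa_1\vee\kappa_2$. For $\kappa_1\le\kappa_2^2$, we show that the adaptive complexity is $\tilde\Theta(\sqrt{\kappa\kappa_2})$. This range includes the low-temperature regime above, since $L_1/L_2$ does not depend on $\lambda$. Table 1 compares the results.

**Lower bound.** Theorem 4.1 is our main result. It shows that the round count of [OZS26] is nearly optimal when $L_1\lesssim L_2$, and it rules out the additive bound. At $\kappa_1=\kappa_2^2$, both $\kappa_2$ and $\sqrt{\kappa_1}$ equal $\kappa_2$, yet $\tilde\Omega(\kappa_2^{3/2})$ rounds are necessary.

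**Upper bound.** Theorem 3.2 saves a factor $\sqrt{L_1/L_2}$ when $L_1>L_2$. It also dispenses with the conditional LSI and the Bregman bound assumed in the finite-particle theorem of [OZS26].

**Table 1:** Bounds on adaptive complexity.

| Reference | Setting | Rounds | Particles per round |
|---|---|---|---|
| [OZS26, Theorem 3.4] | Uniform LSI | $\tilde O(\kappa)$ | Infinite |
| [OZS26, Theorem 4.3] | Conditional LSI, Bregman bound | $\tilde O(\kappa)$ | Polynomial |
| [Dog26] | Linear $F$, fixed $\kappa$ | $\Omega(\log d)$ | Polynomial |
| Theorem 3.2 | Uniform LSI | $\tilde O(\sqrt{\kappa\kappa_2})$ | Polynomial |
| Theorem 4.1 | Uniform LSI, $\kappa_1\le\kappa_2^2$ | $\tilde\Omega(\sqrt{\kappa\kappa_2})$ | Up to $\exp(\sqrt d)$ |

### 1.2 Relation to Prior Work

**Prior work on algorithms.** Our upper bound assembles known tools:

- the proximal sampler [LST21, CCSW22], applied to particle systems in [KZC⁺24];
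- Picard iteration for second-order equations [LSV18];
- Lu's entropy decay estimate [Lu26];
- the leave-one-out argument of [CRW25, NLK⁺25].

Monmarché [Mon26] accelerates mean-field dynamics under displacement convexity, which we do not assume.

**Prior work on lower bounds.** For linear $F$, [Dog26] settles the dependence of depth on dimension at fixed condition number. Zhou and Suzuki [ZS26] prove an $\Omega(\kappa_2)$ bound on total queries under the LSI. Neither involves interaction.

Our construction borrows ordered faces from [Nem94, DG19], rotated zero-chains from [CDHS20], and the idea of a Polyak–Łojasiewicz (PL) chain from [YFL23]. Lemma A.3 is a quantitative form of the low-temperature link between PL and LSI [CS24].

The closest product-form bounds concern stationary points of nonconvex–strongly-concave games [LTZJ21, ZYG⁺21]. Those problems impose no global condition on the potential obtained by freezing the dual variable. Here *every* such potential must satisfy the LSI, and meeting this requirement is the main new step.

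## 2 Preliminaries

### 2.1 Infinite-Particle MFLD

Throughout, $F:\mathcal P_2(\mathbb R^d)\to\mathbb R$ is linearly convex, meaning $F(\nu)\ge F(\mu)+\int V_\mu\,\mathrm d(\nu-\mu)$. The proximal Gibbs distribution is $\pi[\mu]\propto e^{-V_\mu}$. As in [OZS26], each $V_\mu$ is smooth and there is a fixed point $\pi^*=\pi[\pi^*]$. By convexity, it is the unique minimizer of $\mathcal L$.

**Assumption 2.1 (Smoothness).** For all $\mu,\nu,x,y$, we have $\|\nabla V_\mu(x)-\nabla V_\nu(y)\|\le L_1W_2(\mu,\nu)+L_2\|x-y\|$. We put $L=L_1\vee L_2$.

### 2.2 Finite-Particle MFLD

For $\mathbf x\in(\mathbb R^d)^P$ with empirical measure $\rho_{\mathbf x}$, let $U(\mathbf x)=PF(\rho_{\mathbf x})$ and $\mu_*\propto e^{-U}$. Then $\nabla_iU(\mathbf x)=\nabla V_{\rho_{\mathbf x}}(x^{(i)})$. Linearizing $F$ at $\pi^*$ gives

$$\Delta(\mu):=\tfrac1P\big(\mathbb E_\mu U+\mathrm{Ent}(\mu)\big)-\mathcal L(\pi^*)\ \ge\ \tfrac1P\mathsf{KL}(\mu\|\pi^{*\otimes P}).\tag{1}$$

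### 2.3 Concepts for Computational Complexity Analysis

In each round, an algorithm of *width* $Q$ selects at most $Q$ points, using its random seed and earlier answers. It may obtain $\nabla V_\mu(x)$ for any selected $x$ and any probability measure $\mu$ on the selected points. Other computation is unrestricted. This model includes the finite-particle algorithms of [OZS26].

The output is one point, which is *$\varepsilon$-accurate* if its law is within total variation distance $\varepsilon$ of $\pi^*$. By (1) and Pinsker's inequality, the loss guarantee $\Delta\le\varepsilon^2$ makes a uniformly chosen particle $\varepsilon$-accurate. The *adaptive complexity* is the least number of rounds that suffices for every instance.

### 2.4 Assumptions for Convergence Guarantees

Let $\mathsf{FI}(\nu\|\pi)=\mathbb E_\nu\|\nabla\log(\nu/\pi)\|^2$.

**Assumption 2.2 (Uniform LSI).** For all $\mu,\nu$, we have $\mathsf{KL}(\nu\|\pi[\mu])\le\frac1{2\alpha}\mathsf{FI}(\nu\|\pi[\mu])$.

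These assumptions force $\alpha\le L_2$. The algorithm knows $L_1,L_2,\alpha$ and a number $\mathfrak m\ge d$ with $L\int\|x\|^2\mathrm d\pi^*\le\mathfrak m$. The letters $c,C$ denote positive absolute constants.

## 3 Parallel Proximal Method for Finite-Particle MFLD

Section 3.1 describes the algorithm and Section 3.2 states its guarantee. The proofs are in Appendix B.

### 3.1 Parallel Algorithm

Rescale space so that $L_2=1$. The gradient of $U$ is $(L_1+1)$-Lipschitz. Linear convexity gives a much better bound on the negative curvature:

$$U(\mathbf x')-U(\mathbf x)\ge\sum_i\big(V_{\rho_{\mathbf x}}(x'^{(i)})-V_{\rho_{\mathbf x}}(x^{(i)})\big)\ge\langle\nabla U(\mathbf x),\mathbf x'-\mathbf x\rangle-\tfrac12\|\mathbf x'-\mathbf x\|^2.$$

Hence $W=U+\|\cdot-\mathbf y\|^2$ is $1$-strongly convex and $4L$-smooth for every $\mathbf y$. Below, $\lfloor s\rfloor$ rounds down to a multiple of $h$.

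**Algorithm 1** (parameters $P,K,J,t,h,\varsigma$)

1. Draw $\mathbf x\sim\mathcal N(0,I_{dP}/L)$.
2. Repeat $K$ times:
   - Draw $\mathbf y\sim\mathcal N(\mathbf x,I/2)$ and set $W=U+\|\cdot-\mathbf y\|^2$.
   - Draw the Gaussian path $\mathrm dX^0=Z\,\mathrm ds$, $\mathrm dZ=-Z\,\mathrm ds+\sqrt2\,\mathrm dB$, started from $\mathcal N(\mathbf y,I/L)\otimes\mathcal N(0,I)$.
   - For $j=1,\dots,J$, compute in parallel at all grid times $s\le t$
     $$X^j_s=X^0_s-\int_0^s(1-e^{-(s-s')})\nabla W(X^{j-1}_{\lfloor s'\rfloor})\,\mathrm ds'.$$
   - Set $\mathbf x=X^J_t$.
3. Return a draw from $\mathcal N(x^{(1)},\varsigma^2I_d)$.

### 3.2 Analysis of Algorithm 1: $\tilde O(\sqrt{\kappa\kappa_2})$ Adaptive Complexity

**Lemma 3.1 (Defective LSI).** Suppose Assumptions 2.1 and 2.2 hold, $0<\eta\le1$, and $P\ge C(\kappa d/\eta)^2$. Then $\Delta(\mu)\le\frac2{\alpha P}\mathsf{FI}(\mu\|\mu_*)+\eta$ for all $\mu$.

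**Theorem 3.2.** Suppose Assumptions 2.1 and 2.2 hold and $0<\varepsilon\le1/2$. With suitable parameters, Algorithm 1 has width $\mathrm{poly}(\kappa\mathfrak m/\varepsilon)$ and is $\varepsilon$-accurate after

$$O\big(\sqrt{\kappa\kappa_2}\,\log^2(\kappa\mathfrak m/\varepsilon)\big)\quad\text{rounds.}$$

## 4 Lower Bound for Finite-Particle Algorithms

This section states the lower bound and constructs the hard instance. The proofs are in Appendix C.

**Theorem 4.1.** Let $\kappa_2\ge C$ and $d\ge\kappa_2^C\log(2Q)$. Consider any randomized algorithm of width $Q$ that uses at most

$$\min\{\sqrt{\kappa\kappa_2},\ \kappa_2^{3/2}\}\big/\log^C\kappa_2$$

rounds. There is a linearly convex $F$ satisfying Assumptions 2.1 and 2.2, with $\mathfrak m\le\kappa^Cd$, for which its output is at total variation distance at least $0.9$ from $\pi^*$.

**Corollary 4.2.** Let $\kappa_2\ge C$, $\kappa_1\le\kappa_2^2$, $d\ge\kappa_2^C$, $\mathfrak m=d^2$ and $1/d\le\varepsilon\le1/2$. At every width between $d^C$ and $\exp(\sqrt d)$, the adaptive complexity is $\sqrt{L_2(L_1+L_2)}/\alpha$, up to factors polylogarithmic in $d$.

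### 4.1 Construction of the Hard Instance

The functional is a smoothed maximum of about $NT$ ordered *faces*, in blocks of $T$. Up to logarithms, $T=\kappa_2$ and $N=\sqrt{\kappa/\kappa_2}$. A query measure determines weights $p$ on the faces.

The uniform LSI forces the potential to descend steeply for every $p$, and an algorithm can follow that descent. We arrange that the visible descent substantially lowers only faces that have already been seen. Each block has three kinds of coordinates.

- A *register* $z_I$ lowers all faces in a dyadic interval $I$. Unless $I$ is a singleton, it is locked: a small bump cancels its slope near zero.
- *Sensors*, pushed by the faces just after $I$, open the register $z_I$.
- A *key* is a chain of length $T$, driven by the displacement of any register. Its completion removes all locks and leaves a convex potential.

**Parameters.** Let $T$ and $N\le\sqrt T/\ell^3$ be powers of two, where $\ell=1+\log_2T$. Fix a small absolute constant $\theta>0$, and then take $T$ large. Constants written next to $\theta$ do not depend on it, and $o(1)$ refers to $T\to\infty$. Set

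$$\delta=\tfrac1{NT},\quad f_1=T^{-20},\quad f_*=T^{-23},\quad f_0=(T+1)f_*,\quad \tau=T^{-24},\quad r_0=\sqrt Nf_1.$$

Fix smooth functions, with first derivatives that are $C$-Lipschitz, as follows.

- $\chi$ is nonincreasing, equals $1$ on $(-\infty,\frac14]$, and vanishes on $[\frac12,\infty)$.
- $\varphi$ is odd and nondecreasing, $|\varphi|\le3$, $\varphi(t)=t$ on $[-2,2]$, and $\varphi'=0$ outside $[-3,3]$.
- $\beta$ is odd, $0\le\beta'\le1$, $\beta'(t)=1$ for $|t|\le1/T$, and $\beta'(t)\le(1-|t|/2)_+$ for $|t|\ge4/T$.
- $\Phi$ is concave, $\Phi(t)=t$ for $t\le1$, and $1/t\le\Phi'(t)\le2/t$ for $t\ge1$.
- $q$ is even, vanishes on $[-\tau,\tau]$, and satisfies $0\le q''\le2$ and $q(t)\ge(|t|-2\tau)_+^2$. On a vector, $q$ is summed over the entries.

**One block.** There is a register $z_I$ for each dyadic $I\subseteq[T]$, and there are key coordinates $u_1,\dots,u_T$.

Call $I$ *left* if $|I|\ge2$ and it is the left half of its parent, and let $I^+$ be the right half. Partition $I^+$ into singletons if $|I|\le N$, and leave it whole otherwise. Let $n_I\le N$ be the number of parts. Each part $S$ has a sensor $x_{I,S}$, and $x_I$ is the vector of these sensors. Write $\xi=(z,x,u)$.

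Let $p\in\mathbb R_+^T$ have total weight $f\le1$, and put $p(I)=\sum_{i\in I}p_i$ and $\bar f=f+f_1$. The locks must adapt to $f$, which we achieve with an auxiliary scale $s$. Put $\gamma=\sqrt{1+Ns}$ and $r=r(s)=\sqrt Ns/\gamma$, so that $r^2\le\min\{s,Ns^2\}\le2r^2$. Define

$$\omega_I=1-\chi\Big(\frac{T^2q(x_I)}{r^2}\Big),\qquad \Lambda=\frac2T\sum_{j>T/2}\chi\Big(\frac{\ell^2\sqrt T\,u_j}{r}\Big),$$

$$\Psi=\frac{r^2}{sT}\bigg[\sum_{|I|\ge2}p(I)\gamma^2\beta\Big(\frac{Tz_I}{\gamma r}\Big)-\sum_{I\text{ left}}\sum_Sp(S)\,n_I\,\varphi\Big(\frac{Tx_{I,S}}{\sqrt{n_I}\,r}\Big)-\sum_{I\text{ left}}\frac{p(I)\,\omega_I}{\ell^2}\varphi\Big(\frac{Tz_I}r\Big)\bigg],$$

$$\Pi(\xi,p)=\min_{f_1/2\le s\le4}\Big\{\frac{s-\bar f-\bar f\log(s/\bar f)}N+\Lambda\Psi\Big\}.\tag{2}$$

For the key, let $a=(r_0^2+q(z)+q(u))^{1/2}$, $t_0=1$ and $t_j=\sqrt Tu_j/(\theta a)$. Define

$$e_j=1-\chi\Big(\frac a{8r_0}\Big)\chi\Big(\frac f{f_*}-j+1\Big),\qquad \mathcal K=\frac{\theta^2a^2}T\sum_{j=1}^Te_j\big[-t_j+\chi(t_{j-1})(3+\varphi(t_j))\big].$$

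The switches $e_1,\dots,e_{T+1}$ activate the block as $f$ leaves zero. All of them equal $1$ when $f\ge f_0$. The block contributes

$$H(\xi,p)=\mathcal K+e_{T+1}Y,\qquad Y=\Pi-\sum_Ip(I)\,\Phi(\sqrt Nz_I).$$

**The functional.** Assume for now that $N\ge\ell^3$, and take $B=\lfloor N/\ell^3\rfloor$ blocks. Let $p=(p_{b,i})$ range over the probability simplex on $[B]\times[T]$. With $\bar p_{b,i}=p_{b,i}+f_1/T$, define

$$R(p)=\sum_b\frac{\bar f_b\log\bar f_b}N+\sum_{b,i}\big(\delta\,\bar p_{b,i}\log\bar p_{b,i}+o_{b,i}\,p_{b,i}\big),\qquad o_{b,i}=\ell^2\Big(i\delta+\frac{\lceil i/N\rceil}T+\frac{4b}N\Big).$$

Split $y\in\mathbb R^d$ into two nearly equal parts $y_1,y_2$. Put $\Gamma=dT^{60}$ and $\tilde y=\Gamma^{-1/2}(y_1,\sqrt Ty_2)$.

Let $\mathrm{cl}$ be a smooth $1$-Lipschitz map that is the identity on the ball of radius $T$, has norm at most $2T$, and has second derivative at most $C/T$. Let $O_1,O_2$ have orthonormal columns. The registers and sensors of all blocks are the entries of $O_1^\top\mathrm{cl}(\tilde y_1)$. The keys are the entries of $O_2^\top\mathrm{cl}(\tilde y_2)$. Finally, set

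$$V_p(y)=\Gamma\Big(\tfrac12\|\tilde y\|^2+\sum_bH(\xi_b,p_b)\Big),\qquad F(\mu)=\max_p\Big\{\int V_p\,\mathrm d\mu-\Gamma R(p)\Big\}.\tag{3}$$

### 4.2 Analysis of the Hard Instance

**Lemma 4.3 (Admissibility).** The functional (3) is linearly convex. It satisfies Assumptions 2.1 and 2.2 with $L_1=C\ell^2N^2T$, $L_2=CT$ and $\alpha=c\ell^{-10}$.

Give $z_I$, $x_{I,S}$ and $u_j$ the indices $\max I$, $\min S$ and $j$, respectively. A coordinate of index $i$ in block $b$ has *level* $(b-1)T/2+\min\{i,T/2\}$, as does its column of $O_1$ or $O_2$. A coordinate is *small* if its absolute value is at most $\tau$.

**Lemma 4.4 (One level per round).** Suppose all coordinates of level at least $k$ are small at every point selected in a round. Then the answers in that round are unchanged if the columns of level greater than $k$ are replaced by zero.

**Lemma 4.5 (Location of the target).** Under $\pi^*$, the coordinate $u_T$ of block $B$ exceeds $\tau$ with probability $1-o(1)$.

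**Proof Sketch of Theorem 4.1.** Draw $O_1,O_2$ at random. Coordinates whose columns are unknown are small with high probability. By Lemma 4.4, each round reveals at most one level. By Lemma 4.5, an accurate sample requires level $BT/2=\tilde\Omega(NT)$.

## 5 Conclusion and Discussion

For $\kappa_1\le\kappa_2^2$, we characterized the adaptive complexity of convex mean-field optimization up to logarithmic factors. It is the cost $\kappa_2$ of sampling, multiplied by $\sqrt{1+L_1/L_2}$.

The result has three limitations. For $\kappa_1>\kappa_2^2$, our lower bound stays at $\kappa_2^{3/2}$ and does not match the upper bound. The required dimension is a large polynomial in $\kappa_2$, and we have not optimized the logarithms. The lower bound concerns finitely supported queries, so it does not cover an oracle that integrates exactly against arbitrary densities.

## A Useful Facts

Write $\mathrm{Ent}_\pi(g)=\int g\log(g/\int g\,\mathrm d\pi)\,\mathrm d\pi$. This functional is subadditive in $g$. We use the following standard facts [BGL14]:

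- entropy tensorizes;
- the LSI implies the Poincaré and Talagrand inequalities;
- the Bakry–Émery criterion holds on convex sets;
- Rothaus' inequality $\mathrm{Ent}_\pi((h+m)^2)\le\mathrm{Ent}_\pi(h^2)+2\int h^2\mathrm d\pi$ holds for all $m\in\mathbb R$.

**Lemma A.1 ([CEL⁺22]).** If $\pi\propto e^{-V}$ and $\nabla V$ is $L$-Lipschitz, then $\mathbb E_\mu\|\nabla V\|^2\le\mathsf{FI}(\mu\|\pi)+2Ld$.

**Lemma A.2 ([Lu26, Theorem 2.3]).** Let $W$ be $1$-strongly convex with Lipschitz gradient. Along

$$\mathrm dX=Z\,\mathrm dt,\qquad \mathrm dZ=-(\nabla W(X)+Z)\,\mathrm dt+\sqrt2\,\mathrm dB,$$

started from a nondegenerate Gaussian, the KL divergence to equilibrium satisfies $\mathsf{KL}_t\le2e^{-t/26}\mathsf{KL}_0$.

Lu's regularity hypotheses hold for Gaussian mollifications of $W$. The stated form follows by stability of the SDE and lower semicontinuity of KL.

**Lemma A.3 (From PL to LSI).** Let $V$ have a unique minimizer $y^*$. Suppose $\|\nabla^2V\|\le L$ and $\|\nabla V\|^2\ge2\alpha(V-\min V)$. Suppose also that $\nabla^2V\succeq\alpha I$ on the ball $\mathcal B$ of radius $2\varrho$ about $y^*$, where $\alpha^2\varrho^2\ge4Ld$. Then $\pi\propto e^{-V}$ satisfies $\mathrm{LSI}(c\alpha)$, and $\mathbb E_\pi\|y-y^*\|^2\le2Ld/\alpha^2$.

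*Proof.* Take $y^*=0$ and $V(0)=0$. The PL inequality gives $V\ge\frac\alpha2\|y\|^2$ [KNS16], and hence $\|\nabla V\|\ge\alpha\|y\|$. Lemma A.1 then gives the moment bound, so $\pi(\mathcal B)\ge1/2$.

Let $\nu=\mathcal N(0,I/\alpha)$. Comparing normalizing constants and using the Gaussian LSI,

$$\mathsf{KL}(\mu\|\pi)\le\mathsf{KL}(\mu\|\nu)+\mathbb E_\mu V\le\tfrac C\alpha\big(\mathsf{FI}(\mu\|\pi)+\mathbb E_\mu\|\nabla V\|^2\big)\le\tfrac C\alpha\big(\mathsf{FI}(\mu\|\pi)+Ld\big).\tag{4}$$

Write $\mathcal E(h)=\int\|\nabla h\|^2\mathrm d\pi$, and let $h$ have mean zero on $\mathcal B$. Bakry–Émery gives $\int_{\mathcal B}h^2\mathrm d\pi\le\mathcal E(h)/\alpha$. Use $(C/\varrho)$-Lipschitz cutoffs to write $h^2=h_1^2+h_2^2$, with $h_1$ supported in $\mathcal B$ and $h_2$ supported in $\{\|y\|\ge\varrho\}$. The cutoffs are constant outside $\mathcal B$, so $\mathcal E(h_i)\le C\mathcal E(h)$.

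Lemma A.1 gives $(\alpha^2\varrho^2-2Ld)\int h_2^2\,\mathrm d\pi\le4\mathcal E(h_2)$. Together with (4), this bounds both $\int h_2^2\,\mathrm d\pi$ and $\mathrm{Ent}_\pi(h_2^2)$ by $C\mathcal E(h)/\alpha$. Also,

$$\mathrm{Ent}_\pi(h_1^2)=\pi(\mathcal B)\,\mathrm{Ent}_{\pi(\cdot|\mathcal B)}(h_1^2)+\log\tfrac1{\pi(\mathcal B)}\int h_1^2\,\mathrm d\pi\le C\mathcal E(h)/\alpha.$$

Subadditivity and Rothaus' inequality finish the proof. □

## B Missing Proofs in Section 3

### B.1 Proof of Lemma 3.1

By approximation, assume $\Delta=\Delta(\mu)<\infty$. Let $\mathbf X\sim\mu$, let $\bar x$ be the mean of $\pi^*$, and put $M_2=\frac1P\sum_i\mathbb E\|X^{(i)}-\bar x\|^2$. Inequality (1) and the Talagrand and Poincaré inequalities give $M_2\le(2d+4\Delta)/\alpha$.

Let $\rho=\rho_{\mathbf X}$, and obtain $\rho_i$ from it by moving particle $i$ to $\bar x$. Then $V_\rho-V_{\rho_i}$ has Lipschitz constant at most $L_1\|X^{(i)}-\bar x\|/\sqrt P$. Let $\mu_i$ be the law of $X^{(i)}$ given the other particles. The uniform LSI yields

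$$\sum_i\mathbb E\,\mathsf{KL}(\mu_i\|\pi[\rho_i])\le\tfrac1\alpha\big(\mathsf{FI}(\mu\|\mu_*)+L_1^2M_2\big).$$

On the other hand, $\mathsf{KL}(\pi^*\|\pi[\rho_i])\ge0$ gives

$$\mathsf{KL}(\mu_i\|\pi[\rho_i])\ge\int V_{\rho_i}\,\mathrm d(\mu_i-\pi^*)+\mathrm{Ent}(\mu_i)-\mathrm{Ent}(\pi^*).$$

We sum the expectations, using three facts:

- The chain rule gives $\sum_i\mathbb E\,\mathrm{Ent}(\mu_i)\ge\mathrm{Ent}(\mu)$.
- Replacing $V_{\rho_i}$ by $V_\rho$ in $\sum_i\mathbb E\int V_{\rho_i}\mathrm d(\delta_{X^{(i)}}-\pi^*)$ costs at most $L_1\sqrt P(2M_2+d/\alpha)$.
- Convexity gives $\int V_\rho\,\mathrm d(\rho-\pi^*)\ge F(\rho)-F(\pi^*)$.

The result is

$$\Delta\le\frac{\mathsf{FI}(\mu\|\mu_*)}{\alpha P}+C\Big(\frac{\kappa^2}P+\frac\kappa{\sqrt P}\Big)(d+\Delta).$$

The choice of $P$ lets us absorb $\Delta$ into the left side. □

### B.2 Proof of Theorem 3.2

Set $\eta=\varepsilon^2/24$, $\varsigma^2=\varepsilon^2/(4d)$ and $P=\lceil C(\kappa d/\eta)^2\rceil$. Put $\mathsf M=\kappa\mathfrak m/\varepsilon$. Since $\int\nabla V_{\pi^*}\mathrm d\pi^*=0$, Assumption 2.1 gives

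$$\|\nabla U(\mathbf x)\|^2\le C(L^2\|\mathbf x\|^2+PL\mathfrak m).\tag{5}$$

**The exact chain.** First suppose each new $\mathbf x$ is drawn exactly from $e^{-W}$. Lemma 3.1 gives $0\le\Delta(\mu_*)\le\eta$ and

$$\mathsf{KL}(\mu\|\mu_*)=P(\Delta(\mu)-\Delta(\mu_*))\le\tfrac2\alpha\mathsf{FI}(\mu\|\mu_*)+P\eta.\tag{6}$$

By tensorization, $\mu_**\mathcal N(0,sI)$ satisfies the same defective LSI with coefficient $2/\alpha+s/2\le3/\alpha$, for $s\le1/2$.

When both measures follow the heat flow, $\partial_s\mathsf{KL}=-\frac12\mathsf{FI}$ [CCSW22]. The step from $\mathbf y$ back to $\mathbf x$ cannot increase KL. Each iteration therefore satisfies

$$\mathsf{KL}_{k+1}-P\eta\le e^{-\alpha/12}(\mathsf{KL}_k-P\eta).$$

By (5) and (6), $\mathsf{KL}_0\le\mathsf M^C$. Thus $K=O(\kappa_2\log\mathsf M)$ iterations give $\Delta\le3\eta$. By (1) and exchangeability, the first particle is within total variation $\varepsilon/4$ of $\pi^*$. The final noise adds at most $\varepsilon/4$, because smoothness gives $\mathsf{KL}(\pi^**\mathcal N(0,\varsigma^2I)\|\pi^*)\le d\varsigma^2/2$.

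**The inner loop.** Along the exact chain, $\Delta\le\mathsf M^C$. The bound on $M_2$ and (5) then give $\mathbb E\|\nabla U(\mathbf y)\|^2\le\mathsf M^C$. By the LSI for $e^{-W}$, the initial divergence in Lemma A.2 has expectation at most $\mathsf M^C$. We control three errors, averaged over $\mathbf y$.

1. *Mixing.* By Lemma A.2, taking $t=C\log\mathsf M$ makes the total variation error at most $\varepsilon/(6K)$.
2. *Discretization.* Lemma A.2 also gives $\mathbb E\|Z_s\|^2\le\mathsf M^C$. By Girsanov's theorem, freezing the force on each grid interval costs at most $4L^2h^2t\,\mathsf M^C$ in KL. An inverse polynomial $h$ makes the total variation error at most $\varepsilon/(6K)$.
3. *Picard iteration.* The frozen-force process is the fixed point of the iteration. Since $1-e^{-s}\le s$, induction gives
   $$\sup_{s\le t}\|X_s^{j+1}-X_s^j\|\le\frac{(4Lt^2)^j}{(2j)!}\sup_{s\le t}\|X^1_s-X^0_s\|.$$
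   For $J\ge2e\sqrt L\,t$, the expected distance to the fixed point is at most $4^{-J}\mathsf M^C$. Each inner output is next perturbed by Gaussian noise of variance at least $\varsigma^2$. Hence $J=O(\sqrt L\log\mathsf M)$ makes the total variation cost at most $\varepsilon/(6K)$.

Replacing the exact transitions one at a time, from last to first, adds at most $\varepsilon/2$ in total. The algorithm uses $KJ$ rounds and width $O(Pt/h)$. In our normalization $L=\kappa/\kappa_2$, which proves the theorem. □

## C Missing Proofs in Section 4

In Sections C.1 and C.2 we consider one block, and $\nabla$ acts on $\xi$. The notation $\|\cdot\|_*$ means the norm of a gradient or Hessian computed in the variables $(z,x,u/\sqrt T)$. Put $A=C\ell N/T$, so that $NA=o(1)$. Write $\Lambda\Psi=\sum_ip_ih_i(\xi,s)$.

### C.1 Derivative Bounds

**Lemma C.1.** The following statements hold.

(a) The minimizer $s$ in (2) is unique and smooth, and $s=(1+o(1))\bar f$. At this $s$, we have $\nabla\Pi=\nabla(\Lambda\Psi)$ and
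$$|h_i|\le Ar^2/s,\qquad |\Psi|+|\Pi|+|\langle\nabla\Pi,\xi\rangle|\le CAfr^2/s,\qquad \|\nabla\Pi\|_*\le C\ell Nf.$$

(b) $|\mathcal K|\le C\theta a^2$ and $\|\nabla\mathcal K\|\le C\theta a$. The dependence through $a$ contributes at most $C\theta|\xi_k|$ to $\partial_{\xi_k}\mathcal K$. If $f\le f_0$, then also $|H|\le C\theta a^2$ and $\|\nabla H\|\le C\theta a$.

(c) $\|\nabla^2H\|_*\le CT$ and $\|\partial_{p_i}\nabla H\|_*\le C\ell\sqrt{N/\bar f}$. For every $v\in\mathbb R^T$,
$$\partial_p^2H[v,v]\le\frac{(\sum_iv_i)^2}{N\bar f}+\frac{\delta\|v\|_1^2}{2\bar f}.$$

(d) $\partial_{p_i}H=e_{T+1}\big(h_i-\sum_{I\ni i}\Phi(\sqrt Nz_I)\big)+\zeta$, where $\zeta$ does not depend on $i$ and $|\zeta|\le1/N$.

*Proof.* **Fixed scale.** Each $p_i$ occurs in at most $3\ell$ terms of $\Psi$. Per unit weight, each term has size $O(Nr^2/(sT))$ and curvature $O(T/s)$. The three types have slopes of order $\gamma r/s=\sqrt N$, $\sqrt{n_I}\,r/s$ and $r/s$. For $\omega_I$ we use $\|\nabla q\|^2\le4q$.

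Let $D=s\partial_s$. It changes prefactors by bounded factors. On a profile with argument $t$, it acts as a bounded multiple of $t\,\mathrm d/\mathrm dt$. The derivatives of $\beta,\varphi,\chi$ have bounded support. Also $\|\nabla\Lambda\|_*\le C\ell^2\sqrt T/r$ and $\|\nabla^2\Lambda\|_*\le C\ell^4T/r^2$. Since $\ell^3N\le\sqrt T$, we obtain

$$|D^kh_i|\le Ar^2/s\quad(k\le2),\qquad \|\nabla D^kh_i\|_*\le C\ell\sqrt N\,r/s\quad(k\le1).\tag{7}$$

The first bound also holds for the radial derivative $\langle\nabla h_i,\xi\rangle$, by the same support argument.

The Hessian of $\Psi$ is block diagonal in the groups $(z_I,x_I)$, so its norm is at most $CTf/s$. For $f\le2s$, the product rule gives
$$\|\nabla^2(\Lambda\Psi)\|_*\le C(T+\ell^3\sqrt{NT}+\ell^5N)\le CT.$$

**Minimizing over the scale.** Let $\psi$ be the objective in (2). By (7),

$$D\psi=\frac{s-\bar f}N+O(Afr^2/s),\qquad D^2\psi=\frac sN+O(Af).$$

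Thus the minimum is interior, and every critical point has $s=(1+o(1))\bar f$ and $D^2\psi\ge s/(2N)$. The critical point is therefore unique, and it depends smoothly on $(\xi,p)$. This proves (a), since $r/s\le\sqrt N$.

Implicit differentiation gives $|\partial_{p_i}\log s|\le C/\bar f$. The correction to the Hessian has norm $\|\nabla D\psi\|_*^2/D^2\psi\le C\ell^2N^2$. Using $r/s\le s^{-1/2}$, we get

$$\|\nabla^2\Pi\|_*\le CT,\qquad\|\partial_{p_i}\nabla\Pi\|_*\le C\ell\sqrt{N/\bar f},\qquad\partial_{p_i}\Pi=h_i-\tfrac1N\log(s/\bar f)=O(Ar^2/s).$$

Moreover, $\Pi-\bar f\log\bar f/N$ is a minimum of affine functions of $p$. It is therefore concave, so $\partial_p^2\Pi[v,v]\le(\sum_iv_i)^2/(N\bar f)$.

**The key.** We have $\|\nabla a\|\le1$, $\|\nabla^2a\|\le C/a$, $|\partial_{\xi_k}a|\le|\xi_k|/a$, and $\|z\|,\|u\|\le2a$. Treat $\mathcal K$ as a function of independent variables $(a,u)$. Then

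$$|\partial_a^k\mathcal K|\le C\theta a^{2-k}\quad(k\le2),\qquad|\partial_a^k\partial_{u_j}\mathcal K|\le C\theta a^{1-k}/\sqrt T\quad(k\le1),$$

and $\nabla_u^2\mathcal K$ is tridiagonal with bounded entries. This gives the claims on $\mathcal K$ and $\|\nabla^2\mathcal K\|_*\le CT$.

The $\Phi$ terms are linear in $p$, with slope at most $\sqrt N$ and curvature at most $CN$ per unit weight. The lemma follows for $f\ge f_0$.

**The switches.** Let $f\le f_0$. Then $|Y|\le r_0a/T$ and $\|\nabla Y\|_*\le r_0/T$. This completes (b) and the Hessian bound.

Derivatives of $e_j$ vanish unless $a\le4r_0$, and in that region $|\partial_{p_i}Y|\le Tf_1$. Each $p$-derivative of a switch costs a factor $CT^3/f_1$. Terms with a differentiated switch therefore contribute at most $T^8f_1$ to $\partial_{p_i}H$, equally for all $i$. They contribute at most $T^8$ to each of $|\partial_{p_i}\partial_{p_j}H|$ and $\|\partial_{p_i}\nabla H\|_*$.

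Here $\bar f\le2T^{-20}$, so these contributions are absorbed in (c) and (d). The upper bound on $\partial_p^2\Pi$ survives multiplication by $e_{T+1}\in[0,1]$. □

### C.2 The Landscape of One Block

**Lemma C.2.** For every $p$, the function $E=\frac12\|\xi\|^2+H$ has a unique minimizer $\xi^*$, and

$$E-\min E\le C\ell^{10}\|\nabla E\|_*^2.$$

Also, $\nabla^2E\succeq I/2$ within distance $\tau$ of $\xi^*$. All registers of $\xi^*$ are nonnegative, and:

- if $f\le f_0$, then $\|\xi^*\|\le r_0$;
- if $f\ge f_0$, then $u_T^*\ge4\tau$;
- if $f\ge1/N$, then $\sqrt Nz^*_{[T]}\ge1/2$.

*Proof.* Write $g=\|\nabla E(\xi)\|_*$ and $\bar r=r(\bar f)$. At the optimal scale, $r=(1+o(1))\bar r$. The function $E$ is coercive, so it has a minimizer.

**Step 1: a coarse bound.** Suppose $f\ge f_0$. For $t\ge0$ we have $t\Phi'(t)\le\min\{t,2\}$. Hence

$$\sum_{z_I\ge0}p(I)\sqrt Nz_I\,\Phi'(\sqrt Nz_I)\le\ell f\min\{\sqrt N\|\xi\|,2\}\le\tfrac14\|\xi\|^2+C\ell^2\bar r^2.$$

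Expand the inequality $\langle\nabla E,\xi\rangle\le g\|\xi\|$, using Lemma C.1 and $a\le r_0+\|\xi\|$. This gives

$$\|\xi\|^2+\sum_Ip(I)\sqrt N(z_I)_-\le C(g^2+\ell^2\bar r^2).$$

The same upper bound follows for $E(\xi)$. At a minimizer, $\|\xi\|\le C\ell\bar r$. Since $\Phi(C\ell\sqrt N\bar r)\le C\ell\min\{N\bar f,1\}$, we get $\min E\ge-C\ell^2\bar r^2$. Therefore

$$E-\min E\le C(g^2+\ell^2\bar r^2).\tag{8}$$

If $f\le f_0$, Lemma C.1(b) gives $\|\xi\|\le2g+C\theta r_0$, and (8) follows again.

This proves the PL inequality when $g\ge\bar r/\ell^4$. **Assume from now on that $g\le\bar r/\ell^4$.**

Put $e_j^\circ=1-\chi(f/f_*-j+1)$. If $f\le f_0$, then $a\le1.5r_0$. So for every $f$, we have $e_j=e_j^\circ$ within distance $\tau$ of $\xi$. Note that $e^\circ_{j+1}>0$ implies $e_j^\circ=1$.

**Step 2: the key is powered.** We claim that $a\ge r/(20\ell)$. This is immediate if $f\le f_1$. Otherwise $f\ge s/3$, and all switches equal $1$.

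Follow the heavier child from the root of the dyadic tree. Either the final leaf has weight at least $f/2$, or some pair of siblings each has weight at least $f/(2\ell)$. So there is an $I$ with $p(I)\ge s/(6\ell)$ that is either a singleton, or a left interval with $p(I^+)\ge s/(6\ell)$.

Suppose for contradiction that $|z_I|\le r/(10\ell)$. We have $\partial_{z_I}E=(1+O(\theta))z_I-p(I)w$, where

$$w=\sqrt N\,\Phi'(\sqrt Nz_I)-\Lambda\sqrt N\,\beta'\Big(\frac{Tz_I}{\gamma r}\Big)+\frac{\Lambda\omega_Ir}{s\ell^2}\varphi'\Big(\frac{Tz_I}r\Big).$$

The last two terms are absent for a singleton. If $I$ is a singleton or $|z_I|\ge2\gamma r/T$, then $w\ge\min\{\sqrt N,1/r\}\ge r/s$. This gives $g\ge r/(20\ell)$, a contradiction.

Otherwise $|z_I|\le r/\sqrt T$ and $\Phi'(\sqrt Nz_I)=1$. There are three cases.

- If $\Lambda\le1/2$ or $|z_I|\ge r/T$, then $w\ge\sqrt N/(2\gamma)=r/(2s)$.
- If $\Lambda>1/2$, $|z_I|<r/T$ and $\omega_I=1$, then $w\ge r/(2s\ell^2)$.
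- If $\Lambda>1/2$ and $\omega_I<1$, then $\|x_I\|\le r/T$, so the sensor terms are linear. Cauchy–Schwarz gives $n_I\sum_Sp(S)^2\ge p(I^+)^2$, and hence
$$\|\nabla_{x_I}E\|\ge\frac{\Lambda r}s\Big(p(I^+)-\frac{Cp(I)}{\ell^2}\Big)-\frac rT\ge\frac{cr}\ell.$$

Each case gives $g\ge cr/\ell^3$, a contradiction. Thus $a\ge|z_I|/2\ge r/(20\ell)$.

**Step 3: the key is complete.** Suppose some $j\le T$ has $e_j^\circ=1$ and $t_j<3/4$, and take the first such $j$. Then $\chi(t_{j-1})=0$. The next link contributes a nonpositive amount to $\partial_{u_j}E$, since $\chi'\le0$ and $3+\varphi\ge0$. By Step 2,

$$\sqrt T\,|\partial_{u_j}\Pi|\le C\ell^2Ar=o(\theta a).$$

Consequently,

$$\sqrt T\,\partial_{u_j}E\le\theta a\big(t_j+|t_j|/10-1+o(1)\big)\le-\theta a/6.$$

This contradicts $g\le\bar r/\ell^4$. So $t_j\ge3/4$ for every $j\le T$ with $e_j^\circ=1$.

**Step 4: the potential is convex.** Within distance $\tau$ of $\xi$, these $t_j$ remain at least $1/2$. All terms $e_j\chi(t_{j-1})$ vanish there. If $e_{T+1}^\circ>0$, then $\ell^2\sqrt Tu_j/r\ge c\theta\ell$ for every $j$. In that case $\Lambda=0$ at all scales near $\bar f$, so $\Pi=0$.

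On this neighborhood, $E$ therefore equals

$$E^\circ=\tfrac12\|\xi\|^2-\frac{\theta a}{\sqrt T}\sum_{j\le T}e_j^\circ u_j-e^\circ_{T+1}\sum_Ip(I)\Phi(\sqrt Nz_I).$$

The middle term has Hessian $O(\theta)$, so $E^\circ$ is $\frac12$-strongly convex on the whole space. Every critical point of $E$ is thus the unique minimizer of $E^\circ$. At our point $\xi$,

$$E-\min E=E^\circ-\min E^\circ\le g^2.$$

This proves the PL inequality and local convexity.

Finally, stationarity reads $(1+O(\theta))z_I^*=e^\circ_{T+1}p(I)\sqrt N\Phi'(\sqrt Nz_I^*)$, which gives both claims on the registers. Steps 1 and 3 give the other two claims. □

### C.3 Proof of Lemma 4.3

The functional $F$ is a maximum of affine functionals, so it is convex. Smoothness and PL constants do not depend on $\Gamma$, so we compute them with $\Gamma=1$.

**Spatial smoothness and PL.** Lemma C.1 gives $\|\nabla_\xi\sum_bH\|\le C\theta\|\xi\|+C\ell N$. With Lemma C.1(c) and the bounds on $\mathrm{cl}$, this yields $\|\nabla^2V_p\|\le CT$.

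If $\|\tilde y\|\ge T$, then $\|\nabla V_p\|\ge\|\tilde y\|/2$ and $V_p-\min V_p\le C\|\tilde y\|^2$. If $\|\tilde y\|\le T$, then $V_p$ is a direct sum of the block functions $E$ and a quadratic. The minimizer of this sum lies in that region, by Step 1 above.

Lemma C.2 therefore gives a unique minimizer and PL constant $c\ell^{-10}$, for every $p$.

**Uniform LSI.** Restore $\Gamma=dT^{60}$. The ball of strong convexity has squared radius $\tau^2\Gamma/T=dT^{11}$, so Lemma A.3 applies. It gives $\mathrm{LSI}(c\ell^{-10})$ for every $\pi_p\propto e^{-V_p}$, and

$$\mathbb E_{\pi_p}\sum_b\|\xi_b-\xi_b^*\|^2\le CT^2d\,\ell^{20}/\Gamma\le\tau^2/T.\tag{9}$$

**Smoothness in the measure.** Take $\Gamma=1$ again, and let $G_\mu(p)$ be the objective in (3). Define $\|v\|_p^2=\sum_b\|v_b\|_1^2/\bar f_b$.

Cauchy–Schwarz gives $\sum_iv_{b,i}^2/\bar p_{b,i}\ge\|v_b\|_1^2/\bar f_b$. Hence Lemma C.1(c) implies

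$$\partial_p^2G_\mu[v,v]\le-\tfrac\delta2\|v\|_p^2,\qquad\|\partial_p\nabla V_p[v]\|\le\sigma\|v\|_p,\qquad\sigma=C\ell\sqrt N.\tag{10}$$

The maximizer $p(\mu)$ is unique, and Danskin's theorem gives $V_\mu=V_{p(\mu)}$.

Let $v=p(\nu)-p(\mu)$, $p_t=p(\mu)+tv$ and $\mathcal D^2=\int_0^1\|v\|_{p_t}^2\mathrm dt$. Optimality at the two endpoints and (10) give, for every $t\in[0,1]$,

$$\tfrac\delta2\mathcal D^2\le\partial_t\big(G_\nu(p_t)-G_\mu(p_t)\big)\le\sigma\|v\|_{p_t}W_1(\mu,\nu).$$

Integrating gives $\mathcal D\le2\sigma W_1(\mu,\nu)/\delta$. Therefore

$$\|\nabla V_\mu-\nabla V_\nu\|_\infty\le\sigma\mathcal D\le C\ell^2N^2T\,W_2(\mu,\nu).$$

Finally, the continuous map $p\mapsto p(\pi_p)$ has a fixed point by Brouwer's theorem. This supplies $\pi^*$. □

### C.4 Proof of Lemma 4.4

Write $k=(b-1)T/2+i$ with $1\le i\le T/2$, and order the faces lexicographically. Define

$$m_{b',j}=\int\partial_{p_{b',j}}H\,\mathrm d\mu-\partial_{p_{b',j}}R.$$

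At $p(\mu)$, only faces with maximal $m_{b',j}$ can have positive weight.

**Later faces have zero weight.** Consider a face $(b',j)\ge(b,i)$. In its block $\Lambda=1$. For each $I\ni j$, the register $z_I$ is small, and $\omega_I=0$ if $I$ is left. The singleton sensors of face $j$ are small too. These coordinates contribute $O(\ell N\tau)$ in Lemma C.1(d).

The remaining sensors have $S\ni j$ and $|S|>N$. They contribute $O(\ell/T)$ in total, and this contribution depends on $j$ only through $\lceil j/N\rceil$. Including the derivatives of $R$, we get

$$m_{b',j}=c_{b'}+c_{b',\lceil j/N\rceil}+O(\ell\delta)-o_{b',j},\qquad c_{b'}=O(\ell/N),\quad c_{b',\cdot}=O(\ell/T).$$

Compared with $(b,i)$, a later face has an offset larger by at least $\ell^2\delta$. The increase is at least $\ell^2/T$ if $\lceil j/N\rceil$ changes, and at least $2\ell^2/N$ if the block changes. So every later face has $m_{b',j}<m_{b,i}$, and hence zero weight.

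**Higher levels are invisible.** Fix any $p$ supported on faces up to $(b,i)$. Restrict to the region where all coordinates of level at least $k$ are small.

In later blocks, $f=0$ and $a=r_0$. All switches vanish, so $H=0$. If $i=T/2$, these are the only coordinates of level greater than $k$.

Suppose $i<T/2$, and consider block $b$. The functions $a$, $\Lambda$ and $\omega_I$ do not vary with small coordinates. The remaining dependence on coordinates of index greater than $i$ is as follows.

- A sensor or singleton register has coefficient zero.
- For any other register, the bump is $p(I)\sqrt Nz_I$ at every scale $s$, which cancels its $\Phi$ term. If $I$ is left, then also $\omega_I=0$.
- For $j>i$, both $u_{j-1}$ and $u_j$ are small. The $j$th bracket in $\mathcal K$ equals $3$, and $\chi(t_j)=1$.

So $\sum_bH$ does not depend on levels above $k$ in this region. Both parts of the argument also apply after those columns are replaced by zero. The two maximizers $p(\mu)$ therefore agree, and so do the gradients. □

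### C.5 Proof of Lemma 4.5

Let $p=p(\pi^*)$. All partial derivatives of $R$ are $O(1/\ell)$. Lemma C.1(d) therefore gives

$$m_{b,j}=-\mathbb E_{\pi^*}\Big[e_{T+1}\sum_{I\ni j}\Phi(\sqrt Nz_{b,I})\Big]+o(1).$$

Some block has weight at least $1/N$. By Lemma C.2 and (9), all its faces have $m_{b,j}\le-1/2+o(1)$. One of them has positive weight, so the same bound holds for every face of every block.

If $f_B\le f_0$, then Lemma C.2 and (9) would give $m_{B,j}=o(1)$, a contradiction. Thus $f_B>f_0$, and $u_T^*\ge4\tau$ in block $B$. Markov's inequality and (9) finish the proof. □

### C.6 Proof of Theorem 4.1

Let $T$ be the largest power of two with $T\ell^{13}\le\kappa_2$. Let $N$ be the largest power of two not exceeding $\min\{\sqrt{\kappa/\kappa_2},\sqrt T/\ell^3\}$.

If $N\ge\ell^3$, use the functional (3). Lemma 4.3 bounds its condition numbers by $\kappa_1$ and $\kappa_2$.

If $N<\ell^3$, use $B=1$ and the linear functional $\int V_p\,\mathrm d\mu$, with all weight fixed on the first face. The arguments above still give spatial smoothness, the LSI and Lemma 4.4. Lemma 4.5 follows directly from Lemma C.2 and (9).

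In both cases, a dilation gives the prescribed constants $L_1,L_2,\alpha$, and Lemma A.3 gives $\mathfrak m\le\kappa^Cd$. The number of levels satisfies

$$M=BT/2>\min\{\sqrt{\kappa\kappa_2},\kappa_2^{3/2}\}/\log^C\kappa_2.$$

Draw $O_1,O_2$ independently and uniformly, and fix the seed of an algorithm with fewer than $M$ rounds. Run it with a truncated oracle that, in round $k$, replaces all columns of level greater than $k$ by zero.

The points selected in round $k$ depend only on columns of level less than $k$. Given those columns, each other column is uniform on the unit sphere of a subspace of dimension at least $d/4$. Clipped points have norm at most $2T$. By concentration on the sphere, a given coordinate of level at least $k$ fails to be small with probability at most

$$2\exp\big(-d\tau^2/(32T^2)\big)=2\exp(-dT^{-50}/32).$$

The same bound applies to coordinates of level $M$ at the output.

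There are at most $T^2$ coordinates and $QM+1$ points. For $d\ge T^{51}\log(2Q)$, all these coordinates are small with probability $1-o(1)$. On that event, Lemma 4.4 and induction show that the true and truncated runs coincide.

Average over the seed and choose suitable $O_1,O_2$. The output then has $|u_T|\le\tau$ in block $B$ with probability $1-o(1)$. By Lemma 4.5, this event has probability $o(1)$ under $\pi^*$. The total variation distance is therefore at least $0.9$. □
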